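# Universality of Topologically Ordered Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Competitive sampling stores prototypes as the vertices of a fixed triangulation of a convex observation space and replaces them one at a time. Its state space is the space of simplexwise linear homeomorphisms that fix the boundary, and its ergodic classes are the components of that space. In the plane the space is a single cell, by the Bloch–Connelly–Henderson theorem. This paper shows that for every convex polytope of dimension at least three, the space can be any open semialgebraic set defined over the integers, up to a Euclidean factor. Every finite homotopy type therefore occurs. Already in a tetrahedron, deciding whether an ordered ensemble exists is ∃ℝ-complete, and deciding whether two ensembles share an ergodic class is PSPACE-complete.*

**Keywords**—Competitive learning, Topological ordering, Simplexwise linear homeomorphism, Universality theorem.

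## 1. INTRODUCTION

A topographic network represents a probability distribution by prototypes whose neighborhood relations are fixed in advance. Lemmon (1994) made these relations exact by taking the prototypes to be the vertices of a triangulation of a convex observation space $\Omega\subset\mathbb R^m$. In his competitive sampling (CS) algorithm, an observation may replace an interior prototype only if no simplex turns over.

The ordering was introduced in the hope that it would leave the resulting Markov chain with one ergodic class, whose steady state could then be computed. Lemmon showed that for uniform observations the stationary density is constant on the set of reachable ensembles. He did not determine that set for general orderings. This paper asks what it can be.

In the plane the hope is justified. Cairns (1944) proved that the ordered ensembles in a triangle form a connected set. Bloch, Connelly, and Henderson (1984) proved that for every triangulated convex polygon with $N$ interior vertices they form a space homeomorphic to $\mathbb R^{2N}$. Cerf (2019) and Luo (2022) revisited this theorem, and Luo showed that nonconvex polygons can produce nontrivial homotopy groups of any degree.

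Much less is known in higher dimensions. Starbird (1977) found linear embeddings in $\mathbb R^3$ that cannot be joined by a linear isotopy, and Connelly, Henderson, Ho, and Starbird (1983) survey the related problems. The strongest possible failure would be a universality theorem in the sense of Mnëv (1988). Richter-Gebert (1996) proved one for four-dimensional polytopes, using the flatness of nonsimplicial faces. The simplicial versions of Adiprasito, Padrol, and Theran (2015) and Adiprasito and Padrol (2017) need unbounded dimension. Related hardness theorems concern graphs in nonconvex regions (Lubiw, Miltzow, & Mondal, 2018) and general complexes (Abrahamsen, Kleist, & Miltzow, 2023).

This paper proves universality for triangulations of any fixed convex polytope of dimension $m\ge3$. For every open semialgebraic set $S$ defined over the integers, some ordering has a space of ordered ensembles homeomorphic to $S\times\mathbb R^d$. In a tetrahedron, the boundary prototypes can be equally spaced points on two opposite edges.

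Reducing polynomials to a few elementary relations is an idea of Mnëv (1988) and Shor (1991). Transmitting an inequality by an edge that pivots on a fixed obstacle appears in Lubiw et al. (2018). The added difficulty here is that simplices must fill all of $\Omega$ without creating unintended constraints or topology. This is overcome by building everything inside the join of two paths, where the whole triangulation can be read from a planar floor plan.

Section 2 defines the state space. Section 3 reduces semialgebraic sets to elementary inequalities. Section 4 realizes these in a tetrahedron, and Section 5 extends the result to general observation spaces. Consequences are derived in Section 6, and the results are summarized in Section 7.

## 2. ORDERED ENSEMBLES

This section defines the state space of the CS algorithm and identifies its ergodic classes. It also introduces the reduction used throughout the paper.

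Let $\Omega\subset\mathbb R^m$ be a convex polytope with nonempty interior. An *ordering* of $\Omega$ is a piecewise linear $m$-ball $T$, given as an abstract simplicial complex, together with positions for its boundary vertices that make $\partial T$ a triangulation of $\partial\Omega$. These *boundary prototypes* determine an orientation of $T$.

An *ensemble* is a list of positions $\bar x_1,\dots,\bar x_N$ for the interior vertices. It is *ordered* if every $m$-simplex has positive signed volume. The ordered ensembles form an open set $L(T)\subset\mathbb R^{mN}$, which may be empty.

By a standard degree argument, an ensemble is ordered if and only if the simplexwise linear map it defines is a homeomorphism of $T$ onto $\Omega$ (see Lipman, 2014). In particular, its interior prototypes lie in the interior of $\Omega$.

The *neighborhood cell* $C_i$ is the set of positions for $\bar x_i$ that keep the ensemble ordered when the other prototypes are fixed. It is open, convex, and independent of $\bar x_i$. The CS algorithm draws an observation $\bar y$ from a density $p$. Each prototype whose cell contains $\bar y$ has probability $1/M$ of being the one replaced by $\bar y$, where $M$ is a constant bounding the number of such prototypes.

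**LEMMA 1.** *If $p>0$ almost everywhere on $\Omega$, the ergodic classes of the CS algorithm are the connected components of $L(T)$. On each of them the stationary density is proportional to $\prod_i p(\bar x_i)$.*

*Proof.* Since $C_i$ is convex, a replacement never leaves a component. Consider a product of $N$ open balls contained in $L(T)$. From any of its points, $N$ successive replacements reach any subset of positive measure with positive probability. Any two points of a component are joined by a finite chain of overlapping products, so the chain is irreducible on the component.

The transition density for replacing $\bar x_i$ by $\bar y$ is $p(\bar y)1_{C_i}(\bar y)/M$. Because $C_i$ is independent of $\bar x_i$, the stated density satisfies detailed balance, as in Lemmon (1994). ■

**LEMMA 2.** *Let $U\subset\mathbb R^a\times\mathbb R^b$ be open, with projection $V\subset\mathbb R^a$. If all fibers are convex, there is a homeomorphism $U\to V\times\mathbb R^b$ that commutes with the projections to $V$.*

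*Proof.* Deleting one coordinate at a time reduces the claim to $b=1$. A partition of unity gives a continuous $\sigma$ with $(v,\sigma(v))\in U$ for all $v\in V$. Let $\rho$ be the minimum of $1$ and the distance to the complement of $U$, and put

$$h(v,t)=\int_{\sigma(v)}^t\frac{du}{\rho(v,u)}.$$

This function is continuous and strictly increasing in $t$, and it diverges at both ends of each fiber. Thus $(v,t)\mapsto(v,h(v,t))$ is a continuous bijection between open subsets of $\mathbb R^{a+1}$, and hence a homeomorphism. ■

An open set $U$ *reduces to* $V$ if $V$ is obtained from it by finitely many projections of this kind and homeomorphic changes of coordinates. In that case $U\cong V\times\mathbb R^d$ for some $d$.

## 3. ELEMENTARY INEQUALITIES

This section replaces an arbitrary system of strict polynomial inequalities by inequalities that an ordering can impose directly.

In this paper an *open semialgebraic set* is a set of the form

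$$S=\{X\in(-1,1)^k:\ \text{for every } e \text{ there is an } l \text{ with } P_{el}(X)>0\},\qquad(1)$$

where the $P_{el}$ are finitely many polynomials with integer coefficients. Every finite union of finite intersections of sets $\{P>0\}$ in the cube has this form. The substitution $X_i\mapsto X_i/(1-X_i^2)$ brings unbounded sets into the cube.

A family of systems (1) is *simple* if there is a uniform bound on the degrees, on the number of polynomials for each $e$, and on the sum of the absolute values of the coefficients of each polynomial.

Let $\Lambda=(3/5,3/2)$ and $\psi(t)=(t+1)/2$. An *elementary inequality* in variables $\lambda_1,\dots,\lambda_n\in\Lambda$ has the form

$$c\prod_{i\in A}\varphi_i(\lambda_i)>\prod_{i\in B}\varphi_i(\lambda_i).\qquad(2)$$

Here $c$ is a positive rational number, $A$ and $B$ are disjoint, $|A|+|B|\le3$, and each $\varphi_i$ is the identity or $\psi$.

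**LEMMA 3.** *For every $S$ there is a system of elementary inequalities whose solution set in $\Lambda^n$ reduces to $S$, with $X_i$ an affine function of $\lambda_i$. For a simple family, the system can be built in polynomial time, and the constants $c$ come from a fixed finite set.*

*Proof.* Introduce weights $w_{el}\in(0,1)$ and replace the $e$th condition by $\sum_l w_{el}P_{el}(X)>0$. The admissible weights form a convex set, which is nonempty exactly when $X\in S$. It is therefore enough to treat a conjunction of inequalities $P>0$.

Let $D\ge1$ bound the degrees, and substitute

$$X_i=20D(\lambda_i-1).\qquad(3)$$

The bounds $|X_i|<1$ become elementary inequalities. They define a box on which every monomial in $\lambda$ of degree at most $D$ lies in $(0.9,1.1)$.

Write $P=F-G$, where $F$ and $G$ are sums of $n_1$ and $n_2$ monic monomials in $\lambda$, with repetitions allowed. For large $s$, the number $\kappa=(2^s-n_1)/(2^s-n_2)$ lies in $(0.9,1.1)$. Add $2^s-n_1$ copies of $1$ to $F$ and $2^s-n_2$ copies of $\kappa$ to $G$. The difference is unchanged. Hence $P>0$ is equivalent to $\bar F/\bar G>1$, where $\bar F$ and $\bar G$ are means of $2^s$ terms.

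Compute these means by repeated use of $(f+g)/2=g\,\psi(f/g)$, writing out a separate copy of $g$ for each occurrence. Then $\bar F/\bar G$ is an expression tree whose operations are products, quotients, and $\psi$. On the box, the value $E_\nu(\lambda)$ at every node $\nu$ lies in $(9/11,11/9)\subset\Lambda$.

Call a node *even* if its path to the root passes through an even number of denominator positions, and *odd* otherwise. Give every node a new variable $t_\nu\in\Lambda$. For an even node, require $t_\nu$ to be less than the node's operation applied to the variables of its children. For an odd node, require it to be greater. At a leaf, the comparison is with the variable or constant written there. Finally require $t_{\rm root}>1$. All these inequalities are elementary.

Eliminate the new variables from the leaves upward. Suppose that $\nu$ is even and its children have been eliminated. Then $t_\nu$ occurs in $t_\nu<E_\nu(\lambda)$ and in one other inequality, which becomes easier as $t_\nu$ increases. The admissible values form an interval. Since $E_\nu(\lambda)\in\Lambda$, this interval is nonempty exactly when the other inequality holds with $E_\nu(\lambda)$ in place of $t_\nu$. Odd nodes are symmetric. What remains at the end is $\bar F/\bar G>1$.

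For a simple family the trees have bounded size, and only finitely many constants occur. ■

## 4. ORDERINGS OF A TETRAHEDRON

This section proves the main theorem in dimension three. Subsection 4.1 associates an ordering with a planar floor plan and computes its ordered ensembles. Subsection 4.2 draws a floor plan for any system of elementary inequalities.

### 4.1. Floor Plans

For positive integers $J$ and $I$, define the vectors

$$a_j=(1,j,0,0)\quad(0\le j\le J),\qquad b_i=(0,0,1,i)\quad(0\le i\le I).$$

They lie in one affine hyperplane of $\mathbb R^4$. Their convex hull is a tetrahedron $\Delta$, and they are equally spaced along two opposite edges. Multiplying a vertex by a positive number does not change the sign of any determinant. Every interior point of $\Delta$ will therefore be represented by its unique positive multiple of the form

$$u=(r_u,\ r_ux_u,\ 1,\ y_u),\qquad r_u>0,\quad 0<x_u<J,\quad 0<y_u<I.$$

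Points of the edge $b_0b_I$ have the same form with $r=0$. If $b,b'$ lie on that edge, then

$$\det(a_j,a_{j+1},u,w)=y_w-y_u,\qquad \det(a_j,u,b,b')=r_u(x_u-j)(y_{b'}-y_b).\qquad(4)$$

The tetrahedra $a_ja_{j+1}b_ib_{i+1}$ form a triangulation $T_0$ of $\Delta$. In the $(x,y)$-plane they lie over the unit squares $[j,j+1]\times[i,i+1]$. The triangles $a_ja_{j+1}b_i$ lie over the horizontal unit segments, and the triangles $a_jb_ib_{i+1}$ lie over the vertical ones.

A *room* is a union of two grid rectangles $U'\times V$ and $U\times V'$, where $U\subset U'$ and $V\subset V'$ are intervals. Its *core* is $U\times V$, and the unit segments of its perimeter are its *walls*. The core lies on the inner side of the line through each wall.

A *floor plan* consists of rooms with disjoint interiors, some walls called *doors*, and some *movable lines* $y=i$. It must satisfy three conditions.

1. The first and last columns of the grid contain no part of any room. Each movable height $i$ is a positive multiple of $30$ with $i\le I-2$.
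2. Each door is a horizontal wall $[j,j+1]\times\{h\}$ of two rooms, and two rooms share at most one door. One of them, the *server*, has $U=[j,j+1]$. The other, the *client*, has its core in $x\le j$ or in $x\ge j+1$. The endpoint of the door on the client's side is the *post*. If the door lies on a movable line, the client is on the left.
3. Each side of each core is collinear with a wall of that room which is not a door and which, if vertical, has no endpoint on a movable line.

The construction uses the usual *flip*. Suppose that a triangle $fgh$ belongs to the tetrahedra $ufgh$ and $wfgh$, and that $uw$ is not an edge. The flip replaces these two tetrahedra by $uwfg$, $uwgh$, and $uwhf$. It turns an oriented ball into an oriented ball with the same boundary.

Suppose that $u$ and $w$ are placed so that the two old tetrahedra are positive. The segment $uw$ then meets the plane of $fgh$ at a point $z$. The three new volumes are positive multiples of the barycentric coordinates of $z$ in $fgh$. Consequently,

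$$\text{the new tetrahedra are all positive}\iff z\text{ is interior to } fgh.\qquad(5)$$

The ordering $T$ of a floor plan is obtained from $T_0$ in three steps.

1. For each room, delete the tetrahedra over it and join a new vertex $u$ to the triangles over its walls.
2. Flip the triangle over each door.
3. For each movable line $y=i$, rename the vertex $b_i$ as $v$. Join a new copy of $b_i$ to the four boundary triangles containing $v$, so that $v$ becomes an interior vertex. Then flip the triangle $a_{J-1}a_Jb_{i+1}$, which lies between $v$ and $b_{i+2}$.

The solid over a room is the union of two convex sets. Any point over the open core is interior to both. Step 1 therefore gives a geometric triangulation when each room vertex is placed over its open core, and this fixes the signs of its tetrahedra. Steps 2 and 3 are combinatorial operations that preserve the ball and its boundary complex. Thus $T$ is an ordering with $\partial T=\partial T_0$.

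For the vertex $v$ of a movable line $y=i$, write $y_v=i+\delta$. From now on, that line is drawn at height $i+\delta$, together with every wall, door, or side of a core lying on it.

**LEMMA 4.** *The set $L(T)$ reduces to the set of displacements $\delta\in(-1,1)$ and room vertices $u$ satisfying two conditions. First, $r_u>0$ and $(x_u,y_u)$ lies in the open core of its room. Second, at each door with server $u$, client $w$, and post $(\theta,h)$,*

$$r_u\frac{|x_u-\theta|}{|y_u-h|}>r_w\frac{|x_w-\theta|}{|y_w-h|}.\qquad(6)$$

*Proof.* Suppose first that the room vertices lie over their open cores. At a door of height $h$, the segment $uw$ meets the plane $y=h$ at

$$z=\frac{|y_w-h|\,u+|y_u-h|\,w}{|y_w-y_u|}.$$

The abscissa $x_z$ lies between $x_u$ and $x_w$. Moreover, $x_z-\theta$ has the sign of

$$|y_w-h|\,r_u(x_u-\theta)+|y_u-h|\,r_w(x_w-\theta).$$

The two terms have opposite signs. Hence (6) says that $x_z$ is on the server's side of the post, which is equivalent to $j<x_z<j+1$.

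*Necessity.* Take an ordered ensemble, and let $v$ be the vertex of the movable line $y=i$. By (4), the tetrahedra in the first column force $i-1<y_v<i+1$. The abscissa is constant along the open segment from $v$ to $b_{i+2}$. Applying (5) to the flip in step 3 therefore gives

$$J-1<x_v<J.\qquad(7)$$

By (4), the walls in condition 3 confine each room vertex to its open core. Here the first identity in (4) applies even to a wall on a movable line. Thus (5) applies at every door. For a door on a fixed line, it gives (6) at once.

For a door on a movable line, (5) gives $z=v+c_1a_j+c_2a_{j+1}$ with $c_1,c_2>0$. Then $x_z$ is a weighted mean of $x_v$, $j$, and $j+1$, so (7) gives $x_z>j$. Since the client is on the left, this is again (6).

*Sufficiency.* Suppose that the displacements and room vertices satisfy the two conditions. Temporarily put each $v$ at the point $(0,0,1,i+\delta)$ of the edge $b_0b_I$. The horizontal grid lines keep their order. By (4), all remaining tetrahedra of $T_0$ and all remaining cones over walls are positive. By (5) and (6), so are the tetrahedra at the doors.

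Now give each $v$ an abscissa satisfying (7) and a small $r_v>0$. The tetrahedra just considered stay positive by continuity. The four tetrahedra glued on in step 3 are positive because they join the interior point $v$ to boundary triangles. The three from the final flip are positive by (5). The ensemble is therefore ordered.

*Fibers.* The forgotten coordinates are the pairs $(r_v,r_vx_v)$. No tetrahedron contains the vertices of two movable lines, so every determinant is affine in these pairs. The fibers are therefore convex. ■

### 4.2. Loops of Rooms

Consider a cyclic sequence of rooms in which each room is the client at its *entrance* door and the server at its *exit* door. If the two posts of a room are $(\theta,h)$ and $(\theta',h')$, respectively, define its *gain* by

$$\gamma_u=\frac{|x_u-\theta'|}{|x_u-\theta|}\cdot\frac{|y_u-h|}{|y_u-h'|}.$$

The inequalities (6) around the loop are linear in the $r_u$, and they bound each ratio $r_w/r_u$ from above. They have a positive solution exactly when

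$$\prod_u\gamma_u>1.\qquad(8)$$

The basic room is a *link*. It is specified by an axis $x=\theta$, a side $U=[\theta-1,\theta]$ or $U=[\theta,\theta+1]$, and heights $h,g,h'$ with $g$ strictly between the other two. Write $[h,g]$ for the interval between $h$ and $g$ in either order. The link is the room

$$\big([\theta-1,\theta+1]\times[h,g]\big)\cup\big(U\times[h,h']\big),$$

with core $U\times[h,g]$. Its entrance is the wall at height $h$ on the side opposite to $U$, and its exit is $U\times\{h'\}$. The height $g$ is its *shoulder*. Links on alternating sides of one axis form an ascending or descending *wire* (Figure 1).

```
+..+
|  |
|  +--+
|##   |
+--+..+
   |  |
+--+  |
|   ##|
+..+--+
```

**FIGURE 1. Two links of an ascending wire. Doors are dotted and cores are marked ##.**

Both posts of a link lie on its axis, so its gain is $|y_u-h|/|y_u-h'|$. This is strictly monotone in $y_u$ over the core, and its supremum is

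$$\frac{|g-h|}{|h'-g|}.\qquad(9)$$

**LEMMA 5.** *For every system of elementary inequalities, there is a floor plan whose $L(T)$ reduces to the solution set of the system in $\Lambda^n$.*

*Proof.* Assign to $\lambda_i$ the movable line $y=30i$, with displacement $\delta_i$. Define

$$\lambda_i=\frac{1+\delta_i/3}{1-\delta_i/9},\qquad\text{so that}\qquad\psi(\lambda_i)=\frac{1+\delta_i/9}{1-\delta_i/9}.\qquad(10)$$

This maps $(-1,1)$ homeomorphically onto $\Lambda$.

Consider the $e$th inequality (2), and put $\theta=4e-2$. Its loop will occupy the band $\theta-1\le x\le\theta+3$. An ascending wire on the axis $\theta$ handles the indices in $B$, and a descending wire on the axis $\theta+2$ handles those in $A$. In each wire the lowest link has its core on the right.

Set $k_i=3$ if $\varphi_i$ is the identity and $k_i=9$ if $\varphi_i=\psi$. Each wire is described by an increasing list of heights, alternately those of doors and of shoulders.

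1. Begin with $6,\ [9,\ 12]$.
2. For each index $i$ handled by the wire, in increasing order, append
$$30i-k_i,\quad 30i,\quad 30i+9,\quad 30i+12,\quad[30i+15,\ 30i+18].$$
3. Append $30n+21$ and $H=30n+24$.
4. Append a last shoulder and the door $H'=H+s+t$, where $s$ and $t$ are positive multiples of $6$ chosen below. The shoulder is $H+s$ in the ascending wire and $H+(s+t)/2$ in the descending wire.

Each bracketed pair is optional and adds one link. Working upward, choose these pairs so that every door at a height $30i$, $1\le i\le n$, has its client on the left, and so that the highest link has its core on the left. One optional pair is available for each of these parity conditions.

Close the loop with the two rooms

$$\big([\theta-1,\theta+3]\times[3,6]\big)\cup\big([\theta-1,\theta]\times[0,6]\big),$$
$$\big([\theta-1,\theta+3]\times[H',H'+3]\big)\cup\big([\theta+2,\theta+3]\times[H',H'+6]\big).$$

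Their doors lie over $[\theta-1,\theta]$ and $[\theta+2,\theta+3]$, at heights $6$ and $H'$ respectively, and their posts lie on the two axes. Their gains are $(\theta-x)/(\theta+2-x)$ and $(x-\theta-2)/(x-\theta)$. Each gain is strictly monotone over the core and has supremum $1/3$.

Draw one such loop for each inequality. Choose $J$ and $I$ large enough to contain all loops and leave the last column empty. Conditions 1 and 2 for a floor plan hold by construction. For condition 3, each side of a core is collinear with a part of its room's perimeter. The horizontal parts contain a wall that is not a door. The vertical parts have length at least $3$, and so contain a wall that avoids the movable lines.

Apply Lemma 4, and then eliminate the $r_u$. Their fibers are convex, and what remains is (8) for each loop. Next eliminate the coordinates $x_u,y_u$ one at a time. Each ranges over an interval and affects at most one gain, monotonically. The fibers are therefore intervals. The remaining condition is that, in each loop, the product of the suprema of the gains exceeds $1$.

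Let $c_0$ be this product when all displacements vanish. It equals $s/t$ times a positive rational number independent of $s$ and $t$. Choose $s$ and $t$ so that $c_0=c$.

No shoulder lies on a movable line. A displacement $\delta_i$ thus affects (9) only for the two links that meet at a door on line $i$. The distance from that door to the shoulder below changes from $k_i$ to $k_i+\delta_i$. The distance to the shoulder above changes from $9$ to $9-\delta_i$. In a descending wire, the product of the suprema is therefore multiplied by

$$\frac{1+\delta_i/k_i}{1-\delta_i/9}=\varphi_i(\lambda_i).$$

In an ascending wire it is divided by the same quantity. The condition imposed by the loop is exactly (2). ■

**THEOREM 1.** *For every open semialgebraic set $S$, there is an ordering $T$ of the tetrahedron such that*

$$L(T)\cong S\times\mathbb R^d\quad\text{for some } d.$$

*The boundary prototypes are equally spaced on two opposite edges. Each coordinate $X_i$ of the map $L(T)\to S$ depends on the position of one prototype, with a different prototype for each $i$. For a simple family, $T$ can be built in polynomial time, and so can a rational ordered ensemble over any given rational point of $S$.*

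*Proof.* Lemmas 2, 3, and 5 give the homeomorphism. Equations (3) and (10) express $X_i$ through the vertex of the $i$th movable line.

Every loop has a bounded number of rooms, since it handles at most three indices. Apart from $s/t$, its product $c_0$ is thus a product of boundedly many ratios of integers of size $O(n)$. For a simple family, $s$ and $t$ can consequently be chosen of polynomial size, and $T$ has polynomial size.

To lift a rational point, reverse the eliminations. Each step chooses a point in an interval with rational endpoints or solves a system of strict linear inequalities. Every expression tree and every loop has a bounded number of variables, so chains of dependent choices have bounded length. All bit lengths are therefore polynomial. ■

## 5. GENERAL OBSERVATION SPACES

This section extends Theorem 1 to higher dimensions and to arbitrary convex polytopes, including the cube $[0,1]^m$.

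**THEOREM 2.** *Let $\Omega$ be any convex polytope of dimension $m\ge3$. For every open semialgebraic set $S$, there is an ordering $T$ of $\Omega$ with $L(T)\cong S\times\mathbb R^d$ for some $d$.*

*Proof.* First let $\Omega$ be a simplex, and use induction on $m$. Two further properties will be maintained. The ordering $T$ has the same boundary as a geometric triangulation $T_0$ without interior vertices. All boundary prototypes lie on the edge $a_0a_J$ or in the opposite face. Theorem 1 gives the case $m=3$.

Choose a corner $Z$ other than $a_0$ and $a_J$. Write homogeneous barycentric coordinates as $(w,z)$, where $z$ belongs to $Z$. In the simplex of the next dimension, use coordinates $(w,z',z'')$ with corners $Z'$ and $Z''$. Send each boundary prototype $(w,z)$ to $(w,z,z)$.

Let $T'$ and $T_0'$ be the suspensions of $T$ and $T_0$ with apexes $Z'$ and $Z''$. The two cones forming $T_0'$ triangulate the halves $z'\ge z''$ and $z'\le z''$ of the new simplex. Since $\partial T'=\partial T_0'$, the complex $T'$ is an ordering, and both further properties persist.

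Expand each determinant along its apex. An ensemble for $T'$ is then ordered exactly when both of its projections $(w,z')$ and $(w,z'')$ are ordered for $T$. Normalize each interior prototype so that the entries of $w$ sum to $1$. Once the first projection is fixed, the conditions on the coordinates $z''$ are affine, and $z''=z'$ satisfies them. Thus $L(T')$ reduces to $L(T)$.

For a general $\Omega$, choose two points in the relative interior of one facet and $m-1$ points in the relative interior of another. A generic choice spans an $m$-simplex. Place $T_0$ in this simplex, with $a_0$ and $a_J$ at the first two points. All its vertices then lie on $\partial\Omega$.

Add the corners of $\Omega$ one at a time, joining each to the boundary simplices that it sees strictly. This extends $T_0$ to a triangulation of $\Omega$ with no interior vertices. Now replace $T_0$ by $T$. The added simplices are positive and contain only boundary prototypes, so the set of ordered ensembles is still $L(T)$. ■

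REMARK 1. The bound $m\ge3$ is sharp by the theorem of Bloch et al. (1984). The class of spaces is also as large as possible, because $L(T)$ is itself defined by strict integer polynomial inequalities whenever the boundary prototypes are rational.

## 6. CONSEQUENCES FOR COMPETITIVE SAMPLING

This section applies the preceding theorems to particular sets $S$. The observation density is assumed to be positive almost everywhere.

**COROLLARY 1.** *For every convex polytope $\Omega$ of dimension at least three and every finite simplicial complex $K$, some ordering of $\Omega$ has $L(T)$ homotopy equivalent to $K$.*

*Proof.* Let $K$ have vertices $1,\dots,k$. Let $S$ consist of those $X\in(-1,1)^k$ for which some coordinate is positive and every nonface of $K$ contains an index $i$ with $X_i<0$. The open sets $S_i=S\cap\{X_i>0\}$ cover $S$.

The intersection of the $S_i$ over $i\in\sigma$ is nonempty exactly when $\sigma$ is a face. It is then star-shaped about the point with coordinates $1/2$ on $\sigma$ and $-1/2$ elsewhere. The nerve theorem gives $S\simeq K$, and Theorem 2 applies. ■

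The CS algorithm must be started at an ordered ensemble. Finding one is the problem of untangling a tetrahedral mesh with a prescribed convex boundary. Let ∃ℝ denote the class of problems reducible in polynomial time to the existential theory of the reals.

**COROLLARY 2.** *Deciding whether an ordering of a tetrahedron with rational boundary prototypes has an ordered ensemble is ∃ℝ-complete.*

*Proof.* Membership follows from the definition of $L(T)$. It is ∃ℝ-hard to decide whether there are points in the plane with prescribed nonzero orientations for all triples (Mnëv, 1988; Shor, 1991). Any solution can be scaled into $(-1,1)^2$. These systems form a simple family, so Theorem 1 gives the reduction. ■

**COROLLARY 3.** *Deciding whether two rational ordered ensembles in a tetrahedron lie in the same ergodic class is PSPACE-complete. Moreover, for every even $k$ there is an ordering of size polynomial in $k$ with two ensembles in one class such that the CS algorithm needs at least $2^{k/2}$ observations to pass between them.*

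*Proof.* The *solution graph* of a 3-CNF formula joins two satisfying assignments when they differ in one variable. Gopalan, Kolaitis, Maneva, and Papadimitriou (2009) proved that deciding whether two given solutions are connected is PSPACE-hard. They also gave formulas with $k$ variables and $O(k^2)$ clauses whose solution graph is a path of length at least $2^{k/2}$.

Discard any clause containing a variable and its negation. Read the $i$th variable as $X_i>0$ and its negation as $X_i<0$. The formula then defines a set $S$ of the form (1), and these systems form a simple family. Represent each solution by a point with coordinates $\pm1/2$.

Adjacent solutions are joined by a segment in $S$. Conversely, given $X\in S$, all ways of assigning signs to its zero coordinates are solutions, and they form a connected subcube. The subcubes of nearby points lie inside that subcube. The components of $S$ therefore correspond to those of the solution graph.

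Theorem 1 and Lemma 1 now give hardness. Membership holds because connectivity of two points in a semialgebraic set is decidable in PSPACE (Canny, 1988).

For the last claim, associate with each ensemble the solution whose true variables are those with $X_i>0$. One replacement changes at most one $X_i$, and so moves at most one step in the solution graph. ■

The last corollary shows how far an ordering can keep every ensemble from an equiprobable partition. It uses repeated squaring, as Goodman, Pollack, and Sturmfels (1990) did for order types.

**COROLLARY 4.** *For every $k$ there is an ordering of the tetrahedron, of size polynomial in $k$, with $L(T)\ne\emptyset$, such that every ordered ensemble has a simplex of probability less than $2^{-2^{k-1}}$ under uniform observations.*

*Proof.* Apply Theorem 1 to the system $0<X_1<1/2$ and $0<X_{i+1}<X_i^2$ for $i<k$. Let $\eta$ be the smallest probability of a simplex in an ordered ensemble.

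Move the prototype that determines $X_k$ by the vector $(\eta/3)(b_0-b_I)$. Every signed volume, measured as a fraction of the volume of $\Delta$, changes by at most $2\eta/3$. The ensemble therefore stays ordered, and $X_k$ stays positive.

The coordinate $y$ of that prototype decreases by at least $\eta I/3\ge\eta$. By (3) and (10), $X_k$ also decreases by at least $\eta$. Hence $\eta<X_k<2^{-2^{k-1}}$. ■

## 7. SUMMARY

This paper has determined, up to a Euclidean factor, which state spaces topologically ordered competitive sampling can have. In dimensions one and two, a nonempty state space is a cell, and the ordering guarantees a single ergodic class. In every higher dimension, and for every convex polytope, any open semialgebraic set can occur. Initializing the algorithm is then ∃ℝ-complete, and determining what it can reach is PSPACE-complete.

These are worst-case statements. For Lemmon's multiresolution orderings of a simplex, each interior prototype ranges over the simplex into which it was inserted, and the state space is a cell in every dimension. It would be valuable to know whether the same holds for lattice orderings.

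The construction also uses many collinear boundary prototypes. This is permitted in the planar theorem, but it departs from Lemmon's general position convention, and the exact form of Lemma 4 depends on it. Universality when the only boundary prototypes are the corners of $\Omega$ is not proved here.
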